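\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,bm,cite}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\inte}{\operatorname{int}}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\pb}{\noindent\textbf{Proof.} }
\newcommand{\pe}{\hfill\rule{4pt}{8pt}}

\begin{document}

\title{Exact Optimal Coordination with All-Time Local Output Constraints and Bounded Gains for a Class of Unknown Nonlinear Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: We study constrained optimal coordination of heterogeneous high-order agents with measured states. The agents have unknown locally Lipschitz nonlinearities, unknown constant invertible input matrices, and disturbances from unknown linear exosystems without decaying modes. The costs are smooth and strongly convex, the local sets are closed and convex with a common point, and the graph is undirected and connected. With known exosystems and input matrices, Tang and Wang obtained ultimately bounded errors, imposing the constraints only at steady state. We construct a distributed hybrid controller under which all outputs converge exactly to the constrained minimizer. Every output that starts in the interior of its own set stays there for all time, even when the minimizer lies on the boundary. The feedback gains remain bounded, although the distance to the boundary may vanish and the disturbances may grow exponentially. The design uses neither a growth bound on the nonlinearities nor the order of the exosystems. When an exponentially convergent generator of the optimal signal is available, the agents inherit its exponent up to a factor that can be tuned arbitrarily close to one.

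\section{Introduction}

In optimal coordination, a network of physical systems must steer its outputs to the minimizer of a sum of private costs. The usual design has two layers: a distributed generator estimates the minimizer, and a local controller follows the estimate. Tang and Wang \cite{TW} applied this design to high-order agents with unknown nonlinearities, exosystem disturbances and private set constraints. Their controller combines a neural network with an internal model, and their main theorem states that the trajectories are bounded and the coordination errors are uniformly ultimately bounded. It needs the exosystem matrices, the input matrices, and functions that dominate the nonlinearities. The outputs may violate the constraints during the transient and, because of the residual error, afterwards as well.

Exact convergence is known for several classes of uncertain agents when no output constraint has to be enforced \cite{TXW,Tang,ZLWJ}. Constraints that hold at all times have been treated more recently. Ma, Liang and Hong \cite{MLH} handle heterogeneous linear agents by using an expanding set in the generator and a barrier-based tracking controller. Shangguan et al.\ \cite{SXYG} combine a reference governor with a distributed safe gradient flow for nonlinear agents. Barrier functions have also been used in centralized feedback optimization \cite{DMCH} and in model-free constraint enforcement \cite{LKDBW}.

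A minimizer at which a constraint is active lies on the boundary of that constraint set. An output that converges to it from inside has a vanishing safety margin. Funnel control \cite{IRS,BR,BIR} keeps the error of an unknown plant inside a vanishing margin \cite{LT,BIR}, but it produces the input as a gain times that error. The gain therefore diverges whenever the steady-state input does not vanish. Berger, Hackl and Trenn \cite{BHT} avoid this by adding an internal model. Their result concerns linear plants and a known signal model, uses a funnel that does not shrink to zero, and requires a sufficiently large gain parameter. We know of no earlier result that gives all-time constraint satisfaction, exact convergence to a boundary minimizer and bounded gains together for agents with unknown nonlinearities, even with a known exosystem.

This paper obtains these three properties for the agents, costs and graphs of \cite{TW}, with unknown exosystems and unknown input matrices. The first property requires an interior initial output, and this requirement cannot be dropped. There are two main contributions.

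The first is a governor that turns any convergent estimate of the minimizer into a moving ball inside the constraint set. The ball shrinks to the minimizer, and its center and radius change at speeds bounded by a multiple of the radius. When the estimate moves, the ball retreats from the boundary and grows. No convergence rate of the estimate and no smoothness of the boundary is needed. Tying the speed of a reference to a safety margin is the idea of explicit reference governors \cite{NG}; here the margin is a controller state and involves no plant model.

The second is an internal model fitted to the agent's own input over the last unit of time. We prove that it predicts the required input to within a multiple of the radius of the ball, which is the accuracy needed for bounded gains. The proof needs no persistency of excitation and no parameter convergence, and it allows unstable modes and an unknown order. Adaptive internal models \cite{SIM}, exosystems of unknown order \cite{MT}, and least-squares tuning of internal models \cite{BM} have all been studied before. The nested gains that we use come from \cite{BR,BIR}, and the search over control directions follows \cite{Nuss,Mart,BIR}.

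Section \ref{sec:formulation} states the problem. Section \ref{sec:main} gives the design and the main theorem. Section \ref{sec:ex} contains two examples, and Section \ref{sec:con} concludes.

{\sl Notation}: $\|\cdot\|$ is the Euclidean or spectral norm, $P_\Omega$ is the projection onto a closed convex set $\Omega$, and $\inte\Omega$ is its interior. For a positive signal $\psi$, we write $z=O(\psi)$ if $\|z(t)\|\le C\psi(t)$ for a constant $C$ independent of $t$. The value of $C$ may change from line to line. Solutions are absolutely continuous between updates, and relations involving derivatives hold almost everywhere.

\section{Problem Formulation}\label{sec:formulation}

Consider $N$ agents
\begin{align}\label{sys:agent}
x_i^{(n_i)}=g_i([x]_i)+b_iu_i+d_i(t),\qquad i=1,\dots,N,
\end{align}
with output $x_i\in\R^q$, input $u_i\in\R^q$, order $n_i\ge2$, and measured state $[x]_i=\mathrm{col}(x_i,\dots,x_i^{(n_i-1)})$. The map $g_i$ is locally Lipschitz and the constant matrix $b_i$ is invertible. The disturbance is generated by
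\begin{align}\label{sys:exo}
d_i=D_i\omega_i,\qquad \dot\omega_i=S_i\omega_i,
\end{align}
where $S_i$ has no eigenvalue with negative real part. The controller does not know $g_i$, $b_i$, $D_i$, $S_i$, $\omega_i(0)$, or the dimension of $\omega_i$. The uncertain parameter of \cite{TW} is absorbed into $g_i$ and $D_i$.

Agent $i$ knows a cost $f_i$ and a set $\Omega_i\subset\R^q$. The network has to solve
\begin{align}\label{opt}
\text{minimize}\quad f(y)=\sum\nolimits_{i=1}^Nf_i(y)\qquad\text{subject to}\quad y\in\Omega_0=\bigcap\nolimits_{i=1}^N\Omega_i .
\end{align}
The agents communicate over a graph $\mathcal G$ with weights $a_{ij}\ge0$ and Laplacian $L$. We keep the two assumptions of \cite{TW}.

\begin{ass}\label{ass:cost}
The sets $\Omega_i$ are closed and convex, and $\Omega_0\ne\emptyset$. On an open set containing $\Omega_i$, the cost $f_i$ is strongly convex and has a Lipschitz gradient.
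\end{ass}

\begin{ass}\label{ass:graph}
The graph $\mathcal G$ is connected and $a_{ij}=a_{ji}$.
\end{ass}

Problem \eqref{opt} then has a unique solution $y^*$. The input that holds agent $i$ at $y^*$ is
\begin{align*}
u_i^*(t)=-b_i^{-1}\big(g_i(y^*,0,\dots,0)+d_i(t)\big),
\end{align*}
which may be unbounded. We seek a distributed controller with bounded gains such that $x_i(t)\to y^*$ and $u_i(t)-u_i^*(t)\to0$, and such that $x_i(t)\in\Omega_i$ for all $t\ge0$ whenever $x_i(0)\in\inte\Omega_i$.

The condition on $x_i(0)$ is necessary if the initial velocity is arbitrary. If $x_i(0)$ is a boundary point and $\dot x_i(0)$ is a nonzero outer normal, the output leaves $\Omega_i$ immediately under every locally integrable input.

\section{Main Result}\label{sec:main}

We first convert the problem into that of keeping each output inside a moving ball. We then design a controller that does so with bounded gains.

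\subsection{Problem conversion}

Call a generator {\it admissible} if it supplies each agent $i$, independently of the plant states, with a bounded piecewise continuous signal $y_i(t)\in\Omega_i$ that converges to $y^*$. Any convergent distributed algorithm gives one after projection onto $\Omega_i$. For definiteness, take $\alpha(t)=(1+t)^{-1/2}$, $y_i(0)\in\Omega_i$, and
\begin{align}\label{gen}
\dot y_i=-y_i+P_{\Omega_i}\Big(y_i-\alpha(t)\nabla f_i(y_i)-\sum\nolimits_{j=1}^Na_{ij}(y_i-y_j)\Big).
\end{align}
This is a projected version of a standard flow for hierarchical minimization \cite{Cabot,AC}. We include a proof because Assumption \ref{ass:cost} contains no constraint qualification.

\begin{lem}\label{lem:gen}
Under Assumptions \ref{ass:cost} and \ref{ass:graph}, generator \eqref{gen} is admissible.
\end{lem}
\pb Put $\bm\Omega=\prod_i\Omega_i$, $\bm y=\mathrm{col}(y_1,\dots,y_N)$, $\bm y^*=\mathrm{col}(y^*,\dots,y^*)$, and $\tilde f(\bm y)=\sum_if_i(y_i)-f(y^*)$. Let $\mu\in(0,1]$ be a strong convexity constant of $\tilde f$ on $\bm\Omega$, and let $B=-\min_{\bm\Omega}\tilde f\ge0$. With
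\[
U(t,\bm y)=\tfrac12\bm y^\top(L\otimes I_q)\bm y+\alpha(t)\tilde f(\bm y),
\]
the generator reads $\dot{\bm y}=-\bm y+P_{\bm\Omega}(\bm y-\nabla U)$. Replacing $\bm y$ by $P_{\bm\Omega}(\bm y)$ inside $\nabla U$ gives a globally Lipschitz equation. Its solution is an average of $\bm y(0)$ and points of $\bm\Omega$, so it stays in $\bm\Omega$ and solves \eqref{gen} for all $t\ge0$.

Let $\beta(t)=-\min_{\bm\Omega}U(t,\cdot)/\alpha(t)$. Since $U(t,\bm y^*)=0$, we have $\beta\ge0$. The minimizer $\bm y^t$ of $U(t,\cdot)$ on $\bm\Omega$ satisfies $\tilde f(\bm y^t)\le0$ and $\frac12(\bm y^t)^\top(L\otimes I_q)\bm y^t\le\alpha B$. It is therefore bounded, and its cluster points as $t\to\infty$ are feasible consensus points, at which $\tilde f\ge0$. Thus $\beta(t)\le-\tilde f(\bm y^t)\to0$.

The projection inequality gives $(\nabla U+\dot{\bm y})^\top(\bm y-\bm y^*+\dot{\bm y})\le0$. Hence $W=\frac12\|\bm y-\bm y^*\|^2+U$ satisfies
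\begin{align*}
\dot W&\le-\nabla U^\top(\bm y-\bm y^*)+B|\dot\alpha|
\le-U-\tfrac{\alpha\mu}{2}\|\bm y-\bm y^*\|^2+B|\dot\alpha|\\
&\le-\alpha\mu W+\alpha\beta+B|\dot\alpha| .
\end{align*}
As $\int_0^\infty\alpha=\infty$ and $\beta+B|\dot\alpha|/\alpha\to0$, we obtain $\limsup_{t\to\infty}W\le0$. Finally, $\frac12\|\bm y-\bm y^*\|^2\le W+\alpha\beta$. \pe

\medskip
The rest of the design is local, so we drop the index $i$. In particular, $\Omega$ and $y(t)$ now stand for $\Omega_i$ and $y_i(t)$. Fix $0<\lambda\le\Lambda$ and define the governor
\begin{align}\label{gov}
\begin{split}
\dot p&=2\Lambda\min\{1,\,s/\delta\}\,(y-p),\qquad\qquad p(0)=P_\Omega(x(0)),\\
\dot s&=-\lambda s+(\lambda+\Lambda)\min\{s,\,\delta\},\qquad\ s(0)=1,
\end{split}
\end{align}
where $\delta=\|y-p\|$, and $\dot p=0$ if $\delta=0$. The right-hand side is Lipschitz in $(p,s)$ for $s\ge0$, since $\dot p/(2\Lambda)$ is the projection of $y-p$ onto the ball of radius $s$. The center and radius of the moving ball are
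\begin{align}\label{ball}
r=\frac{p+sh}{1+s},\qquad \psi=\frac{\varrho s}{1+s}.
\end{align}
The anchor $h(t)$ and the constant $\varrho>0$ are chosen as follows.
\begin{itemize}
\item If $x(0)\in\inte\Omega$, take $h\equiv x(0)$ and $t^{\mathrm{in}}=0$. Choose $\varrho$ so that the ball of radius $\varrho$ about $h$ lies in $\Omega$.
\item If $x(0)\notin\inte\Omega\ne\emptyset$, prescribe any $t^{\mathrm{in}}>0$ and a ball of radius $\varrho$ in $\Omega$. Let $h$ move linearly from $2x(0)-p(0)$ to the center of that ball during $[0,t^{\mathrm{in}}]$, and remain there.
\item If $\inte\Omega=\emptyset$, take $h\equiv2x(0)-p(0)$ and $\varrho=1$.
\end{itemize}
In all cases $r(0)=x(0)$. Define
\begin{align}\label{envelope}
\e(T)=\sup_{t\ge T}\|y(t)-y^*\|,\qquad
\mathcal E(t)=\inf_{T\ge0}\Big\{\e(T)+e^{-\lambda[t-(1+\lambda/\Lambda)T]}\Big\}.
\end{align}
The choice $T=t/3$ gives $\mathcal E(t)\le\e(t/3)+e^{-\lambda t/3}$, so $\mathcal E(t)\to0$.

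\begin{lem}\label{lem:gov}
For an admissible generator, $r$ and $\psi$ are defined and bounded on $[0,\infty)$, $\psi>0$, and:
\begin{itemize}
\item[1)] $-\lambda\psi\le\dot\psi\le\Lambda\psi$ and $\dot r=O(\psi)$;
\item[2)] if $\inte\Omega\neq\emptyset$ and $t\ge t^{\mathrm{in}}$, the open ball of radius $\psi(t)$ about $r(t)$ lies in $\inte\Omega$;
\item[3)] $\|r-y^*\|+\psi=O(\mathcal E)$.
\end{itemize}
\end{lem}
\pb The point $p(t)$ is an average of $p(0)$ and past values of $y$. Hence $p$ is bounded and lies in $\Omega$. From \eqref{gov},
\[
-\lambda s\le\dot s\le\Lambda s,\qquad \dot s\le-\lambda s+(\lambda+\Lambda)\delta,\qquad\|\dot p\|\le2\Lambda s .
\]
So $s$ is bounded, $s(t)\ge e^{-\lambda t}$, and $s=O(\psi)$. Item 1) follows from
\[
\frac{\dot\psi}{\psi}=\frac{\dot s}{s(1+s)},\qquad \dot r=\frac{\dot p+s\dot h}{1+s}+\frac{\dot s(h-p)}{(1+s)^2}.
\]
If $\|v\|<1$, then $r+\psi v=(p+s(h+\varrho v))/(1+s)$. For $t\ge t^{\mathrm{in}}$ this is a proper convex combination of a point of $\Omega$ and an interior point, which proves 2).

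For 3), fix $T$ and put $\e=\e(T)$, $A=\|p-y^*\|$, and $Z=\max\{A-2\e,0\}$. If $t\ge T$ and $Z>0$, then $\delta\ge Z$ and
\[
2(p-y^*)^\top(p-y)=A^2+\delta^2-\|y-y^*\|^2\ge\tfrac34A^2+\delta^2\ge\sqrt3A\delta .
\]
Consequently $\dot Z\le-\sqrt3\Lambda\min\{s,Z\}$ on $[T,\infty)$. Whenever $s<Z$, we have $\dot s=\Lambda s$ while $Z$ does not increase. Let $\bar A=1+\sup_tA(t)$. Since $s(T)\ge e^{-\lambda T}$, the inequality $s\ge Z$ is reached no later than
\[
T'=(1+\lambda/\Lambda)T+\Lambda^{-1}\ln\bar A,
\]
and it persists. For $t\ge T'$ we therefore have
\[
Z(t)\le\bar Ae^{-\sqrt3\Lambda(t-T')},\qquad \dot s\le-\lambda s+(\lambda+\Lambda)(Z+3\e).
\]
As $\sqrt3\Lambda>\lambda$, it follows that $A+s\le C(\e+e^{-\lambda(t-T')})$ with $C$ independent of $T$. For $t<T'$ the same bound holds because $A+s$ is bounded. Now use $r-p=O(s)$ and take the infimum over $T$. \pe

\subsection{Solvability analysis}

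It remains to keep $\|x-r\|<\psi$. We use
\begin{align}\label{ctr}
\begin{split}
u&=-K(\kappa_n)\zeta_n+\sum\nolimits_{j=1}^mc_j\eta_j,\qquad \kappa_j=\frac1{1-\|\zeta_j\|^2/\psi^2},\\
\zeta_1&=x-r,\qquad \zeta_{j+1}=\frac{x^{(j)}+\kappa_j\zeta_j}{\ell_{j+1}}\quad(1\le j<n),\\
\dot\eta_1&=-a\eta_1+u,\qquad \dot\eta_{j+1}=-a\eta_{j+1}+\eta_j\quad(1\le j\le m),
\end{split}
\end{align}
where $a>\lambda$ and $\eta_j\in\R^q$. The constants are set successively to
\[
\ell_1=1,\qquad \ell_{j+1}=1+2\|x^{(j)}(0)+\kappa_j(0)\zeta_j(0)\|/\psi(0),
\]
so that $\|\zeta_j(0)\|<\psi(0)/2$ for every $j$. The $C^1$ function $K\colon[1,\infty)\to\R^{q\times q}$ must have the following property:
\begin{align}\label{K}
\text{for each }M>0\text{ there is }\kappa\ge\tfrac43\text{ with }\tfrac12\big(bK(\kappa)+K(\kappa)^\top b^\top\big)\ge MI_q .
\end{align}
If $b$ is known, $K(\kappa)=\kappa b^{-1}$ will do. Otherwise take
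\[
K(\kappa)=\kappa\,[\cos(\varpi_{jl}\kappa)]_{j,l=1}^q
\]
with $q^2$ rationally independent numbers $\varpi_{jl}$. By Kronecker's density theorem, $K(\kappa)/\kappa$ comes arbitrarily close to any matrix with entries in $[-1,1]$ for arbitrarily large $\kappa$. This applies to a small positive multiple of $b^{-1}$, so \eqref{K} holds for every invertible $b$.

The order $m$ and the scalar coefficients $c=\mathrm{col}(c_1,\dots,c_m)$ are constant on each interval $[k,k+1)$. Initially $m=1$, $c=0$, and $\eta_1=\eta_2=0$. At each integer time $k\ge1$, the vector $c$ is reset to the unique minimizer of
\begin{align}\label{fit}
J_k(c)=\|c\|^2+\frac1{\psi(k)^2}\int_{k-1}^k\Big\|\eta_1-\sum\nolimits_{j=1}^mc_j\eta_{j+1}\Big\|^2dt .
\end{align}
If $\min J_k>m$, the agent also raises $m$ by one, appends a zero to $c$, and starts the new filter from zero. This least-squares problem needs only the integrals of the products $\eta_j^\top\eta_l$ over $[k-1,k]$.

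For $t\in[k,k+1)$, and with $r$, $\psi$ and $m$ held fixed, $u(t)$ is a $C^1$ function of three arguments: the measured state $[x](t)$, the filter state $\eta(t)$, and, through $c$, the record of $\eta$ in $L^2[k-1,k]$. We call this function the {\it input map}. A bound on its derivative is the precise sense in which the gains will be bounded.

\begin{thm}\label{thm:main}
Consider the agents \eqref{sys:agent}--\eqref{sys:exo} under Assumptions \ref{ass:cost} and \ref{ass:graph}. Use \eqref{gen} or any other admissible generator, together with \eqref{gov}, \eqref{ball} and \eqref{ctr}--\eqref{fit}, where $0<\lambda\le\Lambda$ and $a>\lambda$. For every initial plant state, the closed loop has a unique solution on $[0,\infty)$, and the following hold for each agent $i$.
\begin{itemize}
\item[1)] If $x_i(0)\in\inte\Omega_i$, then $x_i(t)\in\inte\Omega_i$ for all $t\ge0$. If only $\inte\Omega_i\ne\emptyset$, the inclusion holds from the prescribed time $t_i^{\mathrm{in}}$ on.
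\item[2)] With $\mathcal E_i$ defined by \eqref{envelope},
\[
\|x_i(t)-y^*\|+\sum\nolimits_{j=1}^{n_i-1}\|x_i^{(j)}(t)\|\le C\,\mathcal E_i(t)\to0,
\]
where $C$ does not depend on $g_i$, $b_i$ or $d_i$.
\item[3)] The order $m$ is eventually constant. The gains $\kappa_1,\dots,\kappa_{n_i}$, $K(\kappa_{n_i})$ and $c$ are bounded. Along the solution, the derivative of the input map is bounded uniformly in $t$.
\item[4)] The input satisfies $u_i-u_i^*=O(\mathcal E_i)$.
\end{itemize}
Global existence, 1) and 2) remain valid if $d_i$ is an arbitrary measurable, locally bounded signal.
\end{thm}

\pb We again omit $i$. Put $e_j=\zeta_j/\psi$. Between updates, the closed loop is a Carath\'eodory equation that is locally Lipschitz on the open set where all $\|e_j\|<1$. Let $[0,t_{\max})$ be the interval of its unique maximal solution. In the first two steps, $d$ is only assumed measurable and locally bounded.

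{\it Step 1: the state is of the order of the margin.} Let $\chi_1=(x-r)/\psi$ and $\chi_j=x^{(j-1)}/\psi$ for $2\le j\le n$. With the convention $\kappa_0e_0=0$, we have $\ell_je_j=\chi_j+\kappa_{j-1}e_{j-1}$. Differentiation gives
\begin{align}\label{ej}
\ell_j\dot e_j=\frac{x^{(j)}}{\psi}+R_j,
\end{align}
where
\[
R_1=-\frac{\dot\psi}{\psi}\chi_1-\frac{\dot r}{\psi},\qquad
R_j=\frac{d}{dt}(\kappa_{j-1}e_{j-1})-\frac{\dot\psi}{\psi}\chi_j\quad(j\ge2).
\]
By Lemma \ref{lem:gov}, $R_1$ is bounded. Suppose $j<n$ and $R_j$ is bounded. Since $x^{(j)}/\psi=\ell_{j+1}e_{j+1}-\kappa_je_j$, equation \eqref{ej} yields
\[
\ell_je_j^\top\dot e_j\le-\kappa_j\|e_j\|^2+M_j\|e_j\|,\qquad M_j=\ell_{j+1}+\sup\|R_j\| .
\]
The inequality $\kappa_j>4/3$ means $\|e_j\|>1/2$, and $\kappa_j(0)<4/3$. Hence $\kappa_j\le\max\{4/3,\,2M_j\}$. Then $\chi_{j+1}$, $\dot e_j$ and $\frac d{dt}(\kappa_je_j)$ are bounded, and so is $R_{j+1}$.

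By induction, $\kappa_1,\dots,\kappa_{n-1}$ and $R_n$ are bounded on $[0,t_{\max})$, and
\begin{align}\label{small}
\|x-r\|<\psi,\qquad x^{(j)}=O(\psi)\quad(1\le j<n).
\end{align}
None of these bounds depends on $g$, $b$, $d$ or $t_{\max}$. In particular, $[x]$ is bounded.

{\it Step 2: global existence.} Define the prediction error
\[
\Delta=g([x])+d+b\sum\nolimits_{j=1}^mc_j\eta_j .
\]
For $j=n$, equation \eqref{ej} becomes
\[
\ell_n\dot e_n=-bK(\kappa_n)e_n+\Delta/\psi+R_n .
\]
Suppose $\|\Delta/\psi+R_n\|\le M$ on an interval $[0,\tau)$. By \eqref{K}, there is $\kappa^*\ge4/3$ such that the symmetric part of $bK(\kappa^*)$ is at least $(2M+1)I_q$. By continuity of $K$, we have $e_n^\top\dot e_n<0$ whenever $\kappa_n$ is close to $\kappa^*$. Since $\kappa_n(0)<\kappa^*$, this level is never crossed. We have shown that
\begin{align}\label{barrier}
\Delta/\psi\text{ bounded on }[0,\tau)\quad\Longrightarrow\quad\kappa_n\text{ bounded on }[0,\tau).
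\end{align}

Assume $t_{\max}<\infty$. Then there are finitely many updates, and $\psi$ is bounded away from zero. The variable $\xi=\eta_1-b^{-1}x^{(n-1)}$ satisfies
\begin{align}\label{xi}
\dot\xi=-a\xi-b^{-1}\big(ax^{(n-1)}+g([x])+d\big),
\end{align}
whose forcing term is bounded. So all filter states are bounded, and so is $\Delta/\psi$. By \eqref{barrier} and Step 1, the solution stays in a compact subset of its domain and can be continued, a contradiction.

Thus $t_{\max}=\infty$, and $\Delta/\psi$ is bounded on bounded intervals. Items 1) and 2), and the last assertion of the theorem, follow from \eqref{small} and Lemma \ref{lem:gov}.

{\it Step 3: the filters record an exosystem signal up to $O(\psi)$.} Now let $d$ satisfy \eqref{sys:exo}. Let $\Pi(z)$ be $z$ times the minimal polynomial of $S$, let $m^*=\deg\Pi$, and put
\[
\mathcal V=\{\varphi\colon\R\to\R^q\mid \Pi(d/dt)\varphi=0\}.
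\]
This space is finite dimensional, contains $d$ and the constants, and is invariant under time shifts and constant matrices. Since $\Pi(-a)\ne0$, the operator $d/dt+a$ has an inverse $Q$ on $\mathcal V$, which commutes with shifts.

The map $\varphi\mapsto\|Q\varphi\|_{L^2[-1,0]}$ is a norm on $\mathcal V$, because a nonzero element of $\mathcal V$ cannot vanish on an interval. Equivalence of norms and shift invariance give one constant $C_{\mathcal V}$ such that
\begin{align}\label{predict}
\max_{t\in[k,k+1]}\|\varphi(t)\|\le C_{\mathcal V}\|Q\varphi\|_{L^2[k-1,k]}\qquad\text{for all }\varphi\in\mathcal V\text{ and all }k .
\end{align}

Put $\gamma(t)=g(r(t),0,\dots,0)$. Local Lipschitz continuity of $g$, Lemma \ref{lem:gov} and \eqref{small} give
\begin{align}\label{gamma}
\dot\gamma=O(\psi),\qquad g([x])-\gamma=O(\psi).
\end{align}
Let $\tilde\eta_j=\eta_j+b^{-1}(Q^jd+a^{-j}\gamma)$ and $\tilde\xi=\tilde\eta_1-b^{-1}x^{(n-1)}$. From \eqref{xi} and \eqref{ctr},
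\begin{align*}
\dot{\tilde\xi}&=-a\tilde\xi-b^{-1}\big(ax^{(n-1)}+g([x])-\gamma-a^{-1}\dot\gamma\big),\\
\dot{\tilde\eta}_{j+1}&=-a\tilde\eta_{j+1}+\tilde\eta_j+a^{-j-1}b^{-1}\dot\gamma .
\end{align*}
Any solution of $\dot z=-az+O(\psi)$ is $O(\psi)$, because $\psi(\tau)\le e^{\lambda(t-\tau)}\psi(t)$ for $\tau\le t$ and $a>\lambda$. By induction, $\tilde\eta_j=O(\psi)$ for each filter from its starting time on.

Define $\varphi_k=-b^{-1}(d+\gamma(k))\in\mathcal V$. On $[k-1,k+1]$, the ratio $\psi(t)/\psi(k)$ lies in $[e^{-\Lambda},e^{\Lambda}]$, and $\|\gamma(t)-\gamma(k)\|\le C\psi(k)$. So for every filter $j$ that is ever started, there is a constant $C_j$ such that
\begin{align}\label{record}
\|\eta_j(t)-(Q^j\varphi_k)(t)\|\le C_j\psi(k),\qquad t\in[k-1,k+1],
\end{align}
for all $k$ such that the filter is running at time $k-1$. This estimate does not depend on the quality of the coefficients $c$.

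{\it Step 4: the fitted model predicts up to $O(\psi)$.} Expanding $\Pi$ in powers of $z+a$ gives a vector $c^*\in\R^{m^*}$ with
\[
\frac{\Pi(z)}{(z+a)^{m^*}}=1-\sum\nolimits_{j=1}^{m^*}\frac{c_j^*}{(z+a)^j}.
\]
Hence $Q\varphi=\sum_jc_j^*Q^{j+1}\varphi$ for all $\varphi\in\mathcal V$. If the order ever reaches $m^*$, we can insert $c^*$, padded with zeros, into \eqref{fit}. By \eqref{record}, all later updates then satisfy $\min J_k\le C_0$. The constant $C_0$ depends only on $c^*$ and $C_1,\dots,C_{m^*+1}$, and not on the current order. The order is thus never raised again once it is at least $\max\{m^*,C_0\}$.

So $m$ is constant after some time $k_0$. Its final value may be smaller than $m^*$. In any case, the update rule gives $\min J_k\le m$ for $k>k_0$. The coefficients used on $[k,k+1)$ therefore satisfy
\begin{align}\label{residual}
\|c\|\le\sqrt m,\qquad\Big\|\eta_1-\sum\nolimits_{j=1}^mc_j\eta_{j+1}\Big\|_{L^2[k-1,k]}\le\sqrt m\,\psi(k).
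\end{align}
Consider $\varphi=\varphi_k-\sum_jc_jQ^j\varphi_k\in\mathcal V$. By \eqref{record} and \eqref{residual}, $\|Q\varphi\|_{L^2[k-1,k]}\le C\psi(k)$. By \eqref{predict}, $\|\varphi(t)\|\le C\psi(k)$ on $[k,k+1]$. A second use of \eqref{record} shows that
\[
\Big\|\sum\nolimits_{j=1}^mc_j\eta_j(t)-\varphi_k(t)\Big\|\le C\psi(k),\qquad t\in[k,k+1).
\]
Since $d+b\varphi_k=-\gamma(k)$, this and \eqref{gamma} give $\Delta=O(\psi)$ on $[k_0+1,\infty)$. By Step 2, the same holds on $[0,\infty)$. Now \eqref{barrier} shows that $\kappa_n$ and $K(\kappa_n)$ are bounded.

Furthermore,
\[
b(u-u^*)=-bK(\kappa_n)\zeta_n+\Delta+g(y^*,0,\dots,0)-g([x]).
\]
The first two terms are $O(\psi)$, and the remaining difference is $O(\mathcal E)$ by item 2). This proves 4).

{\it Step 5: the derivative of the input map.} The term $-K(\kappa_n)\zeta_n$ equals $\psi\,\Phi(\chi_1,\dots,\chi_n)$ for a fixed $C^1$ function $\Phi$. Its derivative with respect to $[x]$ is the derivative of $\Phi$, since the factors $\psi$ cancel. This is bounded, because $(\chi_1,\dots,\chi_n)$ stays in a compact subset of the domain of $\Phi$. The derivative with respect to $\eta(t)$ consists of the bounded coefficients $c_j$.

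It remains to vary the record. Only $k>k_0$ needs attention, as the finitely many earlier intervals contribute a finite bound. Define $H\colon\R^m\to L^2[k-1,k]$ by $Hc=\sum_jc_j\eta_{j+1}$. The minimizer of \eqref{fit} solves
\[
(H^*H+\psi(k)^2I)c=H^*\eta_1 .
\]
Let a prime denote the derivative along a variation of the record of unit norm, so that $\|H'\|\le1$ and $\|\eta_1'\|\le1$. Differentiate the last equation, take the inner product with $c'$, and use \eqref{residual}:
\begin{align*}
\|Hc'\|^2+\psi(k)^2\|c'\|^2&=\langle Hc',\,\eta_1'-H'c\rangle+\langle H'c',\,\eta_1-Hc\rangle\\
&\le(1+\sqrt m)\|Hc'\|+\sqrt m\,\psi(k)\|c'\| .
\end{align*}
Thus $\|Hc'\|+\psi(k)\|c'\|\le C$. For $\varphi=\sum_jc_j'Q^j\varphi_k\in\mathcal V$, estimate \eqref{record} gives $\|Q\varphi\|_{L^2[k-1,k]}\le C$. By \eqref{predict} and \eqref{record},
\[
\Big\|\sum\nolimits_{j=1}^mc_j'\eta_j(t)\Big\|\le\|\varphi(t)\|+C\psi(k)\|c'\|\le C,\qquad t\in[k,k+1).
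\]
The left-hand side is the norm of the derivative of $u(t)$ along the variation. This completes the proof of 3). \pe

\begin{cor}\label{cor:rate}
In Theorem \ref{thm:main}, suppose the generator satisfies $y_i(t)-y^*=O(e^{-\nu t})$ with $\nu>0$. Then $x_i-y^*$, $\dot x_i,\dots,x_i^{(n_i-1)}$ and $u_i-u_i^*$ are $O(e^{-\nu't})$, where
\[
\nu'=\frac{\nu}{1+\nu/\lambda+\lambda/\Lambda}.
\]
If instead $y_i(t)-y^*=O((1+t)^{-\nu})$, these errors are $O((1+t)^{-\nu})$.
\end{cor}
\pb In \eqref{envelope}, take $T=\nu't/\nu$ in the first case and $T=t/3$ in the second. \pe

\begin{rem}
The ratio $\nu'/\nu$ tends to one as $\lambda$ and $\Lambda/\lambda$ grow, whatever the plant and the shape of $\Omega_i$. We claim no rate for generator \eqref{gen}, but faster generators can be substituted. Suppose, for instance, that all agents have the same closed convex set, and that the costs are strongly convex on $\R^q$ with $\bar l$-Lipschitz gradients. By \cite[Theorem 1]{ARYS}, proximal exact diffusion with a symmetric, doubly stochastic, primitive weight matrix and a step size below $2/\bar l$ converges geometrically. Holding its iterates for one time unit gives an admissible generator. Corollary \ref{cor:rate} then yields exponential convergence with all-time constraints and bounded gains, also when $y^*$ is a boundary point. Theorem \ref{thm:main} uses the network only through the generator, so it also applies to directed or switching graphs whenever an admissible generator is available for them.
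\end{rem}

\begin{rem}
Item 2) contains both conclusions of the main theorem of \cite{TW} and replaces the residual error by zero. Items 1) and 4) have no counterpart there. The knowledge of $S_i$, of $b_i$, and of functions dominating $g_i$ is no longer required. By the last assertion of the theorem, a disturbance that violates \eqref{sys:exo} may destroy 3) and 4), but it affects neither the constraints nor the convergence of the outputs.
\end{rem}

\begin{rem}
The bounds in 3) and 4), including the final order, depend on the plant and on the initial state. The filter states and the input grow if the disturbance does. The state is assumed to be measured exactly. The all-time guarantee concerns each agent's own set $\Omega_i$; the intersection $\Omega_0$, which no agent knows, is in general only approached asymptotically.
\end{rem}

\section{Examples}\label{sec:ex}

Both examples are analytical.

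{\it Example 1}. The second example of \cite{TW} consists of two Van der Pol and two Duffing oscillators under sinusoidal disturbances, with $\Omega_i=[i-3,\,i+1]$ for $i=1,\dots,4$. The minimizer $y^*=2$ is the right endpoint of $\Omega_1=[-2,2]$. An ultimate bound on $|x_1-2|$, however small, does not prevent $x_1$ from exceeding $2$ at arbitrarily late times. If $x_1(0)\in(-2,2)$, Theorem \ref{thm:main} gives $x_1(t)\in(-2,2)$ for all $t\ge0$ and $x_1(t)\to2$, for any initial velocity. The gains are bounded, and the disturbance frequencies are not used.

{\it Example 2}. The scalar agent $\ddot x=u+e^t$ shows why both new components are present in \eqref{ctr}. Theorem \ref{thm:main} applies to it, so the full controller has bounded gains.

First remove the fitted model by setting $c\equiv0$. Steps 1 and 2 still apply, so $\dot x$ is bounded and
\[
\int_k^{k+1}u\,dt=-(e-1)e^k+O(1).
\]
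Since $|u|\le|K(\kappa_2)|\psi$ and $\psi\to0$, the gain exceeds every multiple of $e^t$ along a sequence of times.

Next remove the governor, fix a radius $\psi(t)\to0$ in advance, and try to track a convergent reference $r$ directly. If $\kappa_1$ is bounded, then $|x-r|<\psi$ and $\dot x=O(\psi)$. Hence
\[
|r(k+1)-r(k)|\le C\psi_k,\qquad\psi_k=\max_{[k,k+1]}\psi .
\]
This fails for a reference that moves by $\sqrt{\psi_k}$ during $[k,k+1]$ for a sequence of integers $k$ sparse enough to make these increments summable. So no preassigned vanishing radius gives bounded gains for all convergent references.

\section{Conclusion}\label{sec:con}

For the agents, costs and graphs considered in \cite{TW}, the constrained minimizer can be reached exactly and with bounded gains, while every output that starts in the interior of its own set remains there. This holds without knowledge of the nonlinearities, the input matrices or the exosystems. The design moves the reference no faster than a multiple of its safety margin, and it learns the required input to an accuracy proportional to the same margin. Noisy measurements, output feedback, and transient enforcement of the other agents' constraints are not treated here.

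\end{document}
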